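# A Short Proof of the Divergence of Posterior Upper Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of Cozman's theorem that posterior upper probabilities can tend to one as independent measurements accumulate. The setting is his: finitely many hypotheses and outcomes, positive lower priors and likelihoods, and separately specified likelihood sets with overlapping intervals. The sets are combined by the type-1 or the natural extension. The original proof estimates an extreme posterior. The new proof prescribes a posterior and obtains the required likelihoods by taking $n$th roots. When the open likelihood intervals of each outcome overlap pairwise, it shows more: every strictly positive density is exactly a posterior after enough measurements, whatever their values.

**Keywords.** Credal sets, lower and upper likelihoods, independent measurements, divergence of posteriors.

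## 1 Introduction

This paper concerns the limiting behavior of posterior bounds when likelihoods are imprecise. Cozman [2, Theorem 4] proved that, under an overlap condition on the likelihoods, the posterior upper probability of a hypothesis tends to one regardless of what is observed.

The proof given here runs Bayes rule backwards. To turn a prior $\pi$ into a posterior $q$, the data must supply a likelihood proportional to $q/\pi$. Divided evenly among $n$ measurements, this asks each one for the factor $(q/\pi)^{1/n}$. That factor tends to one, so overlapping likelihood intervals eventually have room for it.

Section 2 fixes notation, and Section 3 reviews the theorem and related work. Section 4 contains the proof, which uses no result from [2]. Section 5 shows that the theorem depends on the choice of joint credal set.

## 2 Credal sets, likelihoods and extensions

A *credal set* is a nonempty closed convex set of probability densities. Lower and upper probabilities $\underline P,\overline P$ and expectations $\underline E,\overline E$ are minima and maxima over such a set. A posterior credal set contains the Bayes update of every joint density that gives the data positive probability.

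Let $\Theta$ take the values $\theta_1,\dots,\theta_N$, where $N\ge2$, and let $K(\Theta)$ be a prior credal set. Measurements $X_1,X_2,\dots$ take values in a common finite set, and each is modeled by the credal sets $K(X|\theta)$. These sets are *separately specified*: the choice of a density for one value of $\Theta$ does not restrict the choice for another. The *lower* and *upper likelihoods* are

$$L_x(\theta)=\underline P(X=x|\theta),\qquad U_x(\theta)=\overline P(X=x|\theta).$$

By convexity, every number in $[L_x(\theta),U_x(\theta)]$ equals $p(x|\theta)$ for some density in $K(X|\theta)$.

**Definition 1** *A* product density *is a joint density*

$$p(\theta,x_1,\dots,x_n)=\pi(\theta)\prod_{k=1}^n p_k(x_k|\theta),\tag{1}$$

*where $\pi\in K(\Theta)$ and, for each $k$ and $\theta$, the density $p_k(X|\theta)$ is chosen freely in $K(X|\theta)$.*

The measurements are *independent* given $\Theta$, in Walley's sense [8, Chapter 9], if the credal set of any group of them given $\theta$ is unchanged by observing others. Two joint credal sets, or *extensions*, are considered in [2]:

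- The *type-1 extension* is the convex hull of the product densities.
- The *natural extension* is the largest joint credal set that has the given prior and conditional sets and makes the measurements independent.

Both contain every product density.[^1] This is the only property of the joint credal set needed below. Throughout Sections 3 and 4, posteriors refer to either extension.

[^1]: It suffices to check that the type-1 extension makes the measurements independent. Conditioning a mixture of product densities on $\theta$ and on some measurements only reweights its components. Any group of remaining measurements therefore has a mixture of products of members of $K(X|\theta)$ as its density. Every such mixture arises, whatever was observed: give all components the same prior and the same factors for the observed measurements. So the conditional credal set does not depend on the observations.

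## 3 Cozman's example and divergence theorem

**Example 1 (Cozman [2, Example 2])** *Measurements are independent given $\Theta$ and are modeled as in Section 2. For every value $x$ of a measurement:*

**C1** *$\underline P(\Theta=\theta_j)>0$ for all $j$.*

**C2** *$0<L_x(\theta_j)<U_x(\theta_j)$ for all $j$.*

**C3** *$L_x(\theta_j)<U_x(\theta_i)$ for all $j\ne i$.*

Condition C3 can be read for every index $i$ or for one given index. The example in [2] also asserts that lower probabilities tend to zero, which points to the first reading.[^2] Both readings are covered here.

**Theorem 1 (Cozman [2, Theorem 4])** *Suppose that C1 and C2 hold, and that C3 holds for the index $i$. Then, for every sequence of observations,*

$$\lim_{n\to\infty}\overline P(\theta_i|x_1,\dots,x_n)=1.$$

Cozman's proof selects the upper likelihood at $\theta_i$ and the lower likelihoods elsewhere. It introduces likelihood ratios $l_{ijk}$ and prior ratios $\beta_{ji}$, and derives the bound

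$$\overline P(\theta_i|x_1,\dots,x_n)\ \ge\ \Big(1+\sum_{j\ne i}\beta_{ji}\prod_{k=1}^n l_{ijk}\Big)^{-1}.$$

It then drives each product below $\delta/((N-1)\max_j\beta_{ji})$, a step that needs the ratios $l_{ijk}$ to stay uniformly below one. This is the only earlier proof of the theorem known to me. Its idea of choosing a product density to suit the observed data is retained here; the extreme likelihoods and the estimate are not.

Several other works are related. Halpern and Pucella [6] bound posteriors under uncertain likelihoods and study how such evidence combines. Chen [1] characterizes the limit beliefs of agents who interpret ambiguous signals in favor of their biases, and finds that enough ambiguity lets them justify those biases. The widening of probability intervals under conditioning is studied, as *dilation*, by Seidenfeld and Wasserman [7]. Reasoning backwards from a posterior is an old device, used for instance by Good [5] to assess priors.

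[^2]: With a single index the lower limit can fail. Take a uniform prior on two hypotheses and three outcomes $a,b,c$. Require probability at least $0.1$ for each outcome, $p(a|\theta_1)\in[0.5,0.6]$ and $p(a|\theta_2)\in[0.1,0.2]$. Then C1 and C2 hold, and C3 holds for $i=1$. After $n$ occurrences of $a$, every posterior in the type-1 extension gives $\theta_1$ odds of at least $(5/2)^n$.

## 4 Prescribed posteriors for sequences of measurements

Suppose first that C3 holds for every index. Conditions C2 and C3 then say that each lower likelihood of $x$ is below each upper likelihood of $x$. Thus the $N$ intervals $[L_x(\theta),U_x(\theta)]$ have a common interior point $c_x>0$.

**Theorem 2** *Suppose that C1 and C2 hold, and that C3 holds for every index. Let $q(\Theta)$ be any strictly positive density. Then there is $m$ such that $q\in K(\Theta|x_1,\dots,x_n)$ for all $n\ge m$ and all observations $x_1,\dots,x_n$.*

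*Proof.* Fix $\pi\in K(\Theta)$. As $n$ grows, the finitely many numbers

$$c_x\left(\frac{q(\theta)}{\pi(\theta)}\right)^{1/n}\tag{2}$$

tend to $c_x$, so from some $m$ on they all lie in their intervals $[L_x(\theta),U_x(\theta)]$. Select them, with $x=x_k$, as the likelihoods $p_k(x_k|\theta)$ in Expression (1). Then

$$p(\theta,x_1,\dots,x_n)=c_{x_1}\cdots c_{x_n}\,q(\theta),\tag{3}$$

so the posterior is $q$. ∎

Because $q(\theta_i)$ can be any number in $(0,1)$, this gives both limits in Cozman's example at once: $\overline P(\theta_i|x_1,\dots,x_n)\to1$ and $\underline P(\theta_i|x_1,\dots,x_n)\to0$. The reading with a single index needs only a truncation.[^3]

*Proof of Theorem 1.* Choose $c_x$ strictly between $\max_\theta L_x(\theta)$ and $U_x(\theta_i)$, as C2 and C3 allow. For large $n$ the numbers (2) stay between these two bounds. Select them as before, except that any number exceeding $U_x(\theta)$ is replaced by $U_x(\theta)$. This leaves (3) unchanged at $\theta_i$ and can only lower it elsewhere. Hence the posterior probability of $\theta_i$ is at least $q(\theta_i)$, which can be as close to one as desired. ∎

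The only fact about limits used in these proofs is that $t^{1/n}\to1$ for $t>0$.

Two further consequences hold under the assumptions of Theorem 2. First, the posterior becomes vacuous for all expectations. For any function $f(\Theta)$, taking $q$ concentrated near a maximizer or a minimizer of $f$ gives

$$\overline E[f(\Theta)|x_1,\dots,x_n]\to\max f,\qquad \underline E[f(\Theta)|x_1,\dots,x_n]\to\min f,$$

uniformly in the observations.

Second, the same roots give a rate. Define $b_x=\min_\theta U_x(\theta)$ and $r=\max_{x,\theta}L_x(\theta)/b_x<1$. If $r^n\le w(\theta)\le1$ for all $\theta$, then

$$L_x(\theta)\le r\,b_x\le b_x\,w(\theta)^{1/n}\le U_x(\theta).$$

Selecting $b_x\,w(\theta)^{1/n}$ as likelihoods yields the posterior proportional to $\pi w$. So, for every $n$ and every $\pi\in K(\Theta)$, the posterior credal set contains the density ratio family [4] with bounds $r^n\pi$ and $\pi$. In particular,

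$$\overline P(\theta_i|x_1,\dots,x_n)\ \ge\ \frac{\pi(\theta_i)}{\pi(\theta_i)+r^n\,(1-\pi(\theta_i))}.$$

[^3]: If C2 and C3 are assumed only for the values that occur in the observed sequence, let $x$ range over those values. The argument is unchanged.

## 5 Independence without divergence

Walley's independence does not determine a unique joint credal set; De Cooman, Miranda and Zaffalon [3] study the possibilities. The proof in [2] takes its extreme likelihoods to be attained jointly, as they are in the two extensions of Section 2. Some such assumption is necessary, because Theorem 1 is false for an arbitrary joint credal set with independent measurements.

**Example 2** *Let $\Theta$ be binary with a uniform prior. Let the measurements be coin tosses with probability of heads in $[1/4,3/4]$ under both hypotheses, so that C1 to C3 hold for both indices. Let $M_n$ be the convex hull of the products of $n$ such coins in which at most one coin is not fair. Form a joint credal set by choosing $p(X_1,\dots,X_n|\theta)$ in $M_n$, separately for each $\theta$.*

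Conditioning a member of $M_n$ on some tosses reweights its components, so any $s\ge1$ other tosses have a density in $M_s$. Every member of $M_s$ arises in this way, by making all remaining coins fair. The measurements are therefore independent given $\Theta$, and each has the stated credal set.

However, every member of $M_n$ gives each sequence a probability between $\frac12 2^{-n}$ and $\frac32 2^{-n}$. All posterior probabilities of $\theta_1$ and $\theta_2$ thus remain in $[1/4,3/4]$ for every $n$.

## 6 Conclusion

This paper proves Cozman's divergence theorem, for both type-1 and natural extensions, by dividing a prescribed change of belief evenly among the measurements. When the overlap condition holds for every hypothesis, the estimate in the original proof becomes the identity (3). That identity gives the upper limit, the lower limit and the vacuity of the limiting posterior together.
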